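# De-noising mixed graphical models under interacting measurement errors: sharp criteria for graph recovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing guarantees for learning a high-dimensional graphical model from misclassified data require errors that act independently on the variables, or on fixed blocks of them. We study known joint mechanisms in which errors accumulate through random events, each of which rewrites some variables after inspecting others. Events that inspect $m$ variables are limited by a rate budget $e^{-\psi(m)}$. Put $\ell_j=\psi(2^j)/2^j$. For rates that are constant in time, the graph on $p$ variables can be recovered from $O(\log p)$ observations at every error level if and only if $\sum_j\sqrt{\ell_j}=\infty$. Simulation-extrapolation with universal weights attains this bound, so no extrapolation function has to be known. For time-varying rates, the necessary and sufficient condition is $\sum_j\ell_j=\infty$. When the relevant series converges, exponentially many observations are needed beyond a finite error level. The procedures run in $O(p^2\log p)$ operations and need neither incoherence nor weak dependence.

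**Keywords and phrases:** Differential misclassification, graphical model, quasi-analyticity, sample complexity, simulation-extrapolation.

## 1. Introduction

With precise measurements, graph recovery is well understood. An Ising model with bounded interactions can be learned from $O(\log p)$ observations [10, 23], and this order is necessary [19]. Models with both continuous and discrete variables were treated in [5, 24].

Several results cover known measurement error. Loh and Wainwright [14, 15] corrected sample moments in Gaussian and certain discrete models. Goel, Kane and Klivans [9] learned general Ising models of bounded width under independent flips, with $O(\log p)$ observations and nearly quadratic time. These methods replace each clean statistic by an unbiased surrogate. A separate literature studies independent errors of unknown size [2, 25].

Chen and Yi [4] formulated a more general problem. Their discrete variables pass through one joint misclassification matrix $\mathcal P$, indexed by entire configurations. They generate further errors from the powers $\mathcal P^\zeta$ and extrapolate to $\zeta=-1$, following simulation-extrapolation (SIMEX) [6, 12]. Their theory takes $p$ as fixed and assumes that the exact extrapolation function is known. They ask for extensions to $p\gg n$ and to errors that depend on the other variables [4, Section 7].

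Their formulation raises a basic question: which joint error mechanisms can be undone in high dimensions, and can SIMEX undo them? Invertibility does not settle this. Every mechanism considered here is invertible on a finite state space, yet pairwise interactions can give every unbiased surrogate a variance exponential in $p$.

We answer the question in terms of the tail function $\psi$, which measures how rare the error events involving many variables are.

| Error rates | $O(\log p)$ observations suffice at every error level if and only if | Case $\psi(m)\asymp m/\log^b m$ | Method |
|---|---|---|---|
| Constant in time | $\sum_j\sqrt{\ell_j}=\infty$ | $b\le 2$ | SIMEX with universal weights |
| Time-varying | $\sum_j\ell_j=\infty$ | $b\le1$ | Signed simulation stopped at a moving barrier |

If the series converges, the worst-case sample size is at least of order $e^{p/16}$ beyond a finite error level. For time-varying rates we also determine how the constant in front of $\log p$ grows. With events of bounded order it is doubly exponential in the error level.

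The closest work on interacting errors comes from quantum computing. Bravyi et al. [1] modelled readout errors by a pairwise Markov generator and inverted it with signed Poisson weights, at a cost exponential in $p$. Tran, Sharma and Temme [22] restricted such weights to the deterministic light cone of a circuit. We use the same kind of weights, but our mechanisms have no bounded light cone, and the stopping rule is what removes the dimension. Quek et al. [17] obtained lower bounds by moving a signal into high-order parities, an idea that we also use.

We also borrow from analysis. Deducing quasi-analyticity from rates of approximation goes back to Bernstein and Beurling [11]. Our cascade of modes is modelled on counterexamples to backward uniqueness for parabolic equations [16], where a divergence condition is also decisive [7]. To our knowledge, the two criteria above are new.

Section 2 introduces the graphical model and Section 3 the error mechanisms. Section 4 describes the procedure, Section 5 states the results, and Section 6 discusses their scope. Proofs are in the appendices.

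## 2. Model framework

### 2.1. Mixed graphical model

Let $V=\{1,\dots,p\}$. Each node $r$ has a known base law $\nu_r$ on $\mathbb R$. For a *continuous* node, $\nu_r$ has a density and the state space is $\mathbb R$. For a *discrete* node, the state space is the finite support of $\nu_r$. The vector $X$ has law

$$
\mu_\theta(dx)\propto\exp\Big\{\sum_r\theta_{rr}x_r+\sum_{r<t}\theta_{rt}x_rx_t\Big\}\prod_r\nu_r(dx_r),\tag{1}
$$

where $\theta$ is symmetric and the normalizing constant is finite. The edge set is $E=\{\{r,t\}:r\ne t,\ \theta_{rt}\neq0\}$. Standard normal base laws and uniform laws on $\{-1,1\}$ give Gaussian, Ising and mixed Gaussian–Ising models.

### 2.2. Notation and definitions

Let $K_r(y)=\log\int e^{yx}\nu_r(dx)$, and let $\theta_r$ be the $r$th row of $\theta$. For a fixed node $r$, write $z$ for the vector $x$ with its $r$th entry replaced by $1$, and define $Z$ from $X$ in the same way. Given the other variables, $X_r$ has the law $\nu_r$ exponentially tilted by $\langle\theta_r,Z\rangle$. Hence $\theta_r$ minimizes the convex function

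$$
\mathcal L_r(b)=\mathbb E\{K_r(\langle b,Z\rangle)-X_r\langle b,Z\rangle\}.\tag{2}
$$

Lipschitz constants refer to the maximum norm on the continuous coordinates. Let $\mathcal F_d$ be the set of 1-Lipschitz functions $f$ that depend on at most $d$ coordinates and satisfy $|f|\le1$. For $\pm1$ variables, write $\chi_S(x)=\prod_{r\in S}x_r$.

## 3. Noisy data with interacting errors

### 3.1. Mismeasurement models

An *error event* $e$ consists of nonempty sets $A_e\subseteq R_e\subseteq V$ and a Markov kernel $Q_e$. The kernel rewrites the coordinates in $A_e$ according to a law that depends only on the coordinates in $R_e$. We call $|R_e|$ the *order* of $e$. A finite family of events, with piecewise continuous rates $q_e(s)\ge0$, defines a Markov process $W_s$ with generator

$$
L_s=\sum_e q_e(s)(Q_e-I).
$$

Write $P_sg(x)=\mathbb E\{g(W_s)\mid W_0=x\}$, so that $\partial_sP_s=P_sL_s$. The surrogate $X^*$ is defined by

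$$
W_0=X+\epsilon,\qquad X^*=W_\tau .\tag{3}
$$

Here $\epsilon\sim N(0,\Sigma_\epsilon)$ is independent of $X$ and vanishes on the discrete coordinates. The duration $\tau>0$ is the *error level*. We observe $n$ independent copies of $X^*$ and, as in [4], take the mechanism as known.

Given an increasing function $\psi>0$, we require

$$
\sum_{e:\,r\in A_e}q_e(s)\,e^{\psi(|R_e|)}\le1\qquad\text{for all }r\in V\text{ and all }s.\tag{4}
$$

Another constant on the right only rescales $\tau$. Condition (4) imposes no geometry, and one variable may influence the errors of all the others. The mechanism is *homogeneous* if its rates do not depend on $s$. In that case $\mathcal P=e^{\tau L}$ has the stochastic powers $\mathcal P^\zeta=e^{\zeta\tau L}$ that SIMEX uses.

Linear $\psi$ already covers, after rescaling time, all events of bounded order with a bounded total rate per variable. Examples are independent flips, swapped or copied entries, and misclassification that depends on recorded continuous variables.

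It also covers binary flips at rate $\exp(\sum_tb_tx_t-\|b\|_1)$ with $\|b\|_1$ bounded. Indeed, this rate is the probability that $x_t=\operatorname{sign}(b_t)$ throughout a Poisson sample of indices with intensities $2|b_t|$.

### 3.2. Impact of unbiased correction

Unbiased surrogates can fail even for a homogeneous pairwise mechanism.

**Theorem 3.1.** *Let all $p\ge2$ variables be binary. For each ordered pair $r\ne t$, replace $x_r$ by $-x_rx_t$ at rate $1/(p-1)$, and run this process for time $3$. If $\mathbb E\{g(X^*)\mid X\}=X_1$ and $X$ is uniform, then $\operatorname{var}\{g(X^*)\}\ge e^{2p}$.*

After rescaling, this mechanism satisfies (4) with $\tau=3e^{\psi(2)}$. We will therefore accept a small bias in exchange for a variance that does not depend on $p$.

## 4. De-noising analysis under mixed graphical models

### 4.1. Estimation procedure

Steps 1–3 turn one observation $X^*$ and a function $f\in\mathcal F_d$ into a randomized surrogate $\widehat f$ for $f(X)$. Steps 4 and 5 use these surrogates to estimate the graph. Let $S_0$ be a nonempty set of at most $d$ coordinates that determine $f$.

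**Step 1: Gaussian correction.** Choose a $p\times d$ matrix $\Gamma$, with zero rows outside $S_0$, such that $\Gamma\Gamma^\top$ agrees with $\Sigma_\epsilon$ on $S_0\times S_0$. Let $\omega$ be the deconvolution kernel of Lemma A.3. Draw $Y$ from the density $|\omega|/\|\omega\|_1$ and put

$$
f_0(x)=\operatorname{sign}\{\omega(Y)\}\,f(x+\Gamma Y).
$$

**Step 2: Simulation.**

(a) *Homogeneous rates.* Start the error process at $X^*$, and let $W(\zeta)$ be its state after a further time $\zeta\tau$.

(b) *General rates.* Simulate the following *dependence process* $(S_s,F_s)$, starting from $(S_0,f_0)$. Every $r\in S_s$ carries a Poisson clock of rate one. When it rings at time $s$, propose an event $e$ with $r\in A_e$ with probability $q_e(s)$, and propose nothing with the remaining probability. Accept $e$ if $r=\min(A_e\cap S_{s-})$. On acceptance, set

$$
S_s=S_{s-}\cup R_e,\qquad F_s=Q_eF_{s-}.
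$$

Let $N_s$ count all rings, accepted or not, and put

$$
U_s=\int_0^s|S_u|\,du,\qquad w_s=(-1)^{N_s}e^{2U_s}.
$$

For a tolerance $\delta_0\in(0,1)$, stop at

$$
T=\inf\{s:\ \psi(|S_s|)>\psi(d)+\log(1/\delta_0)+3U_s\}.\tag{5}
$$

If $T>\tau$, apply the accepted events to $X^*$, beginning with the last, and call the result $W^\dagger$. Given $X^*$, $Y$ and the dependence process, $f_0(W^\dagger)$ has mean $F_\tau(X^*)$.

**Step 3: Extrapolation.** In the two cases, respectively, set

$$
\widehat f=\|\omega\|_1\sum_{m=0}^M\gamma_m f_0\{W(m/M)\},\qquad
\widehat f=\|\omega\|_1\,w_\tau f_0(W^\dagger)\,1\{T>\tau\}.\tag{6}
$$

The weights $\gamma_m$ are those of Lemma A.2.

**Step 4: Estimation.** Fix $r$. Let $a_1,\dots,a_{2p}$ be the vertices of the ball $\{b:\|b\|_1\le\lambda\}$, with $\lambda$ as in Condition (C2) below. Let $\pi_1$ be the uniform law on their indices. A bar denotes coordinatewise clipping to $[-\Lambda,\Lambda]$, where $\Lambda\ge1$.

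For $i=1,\dots,n$, put $b_i=\sum_k\pi_{ik}a_k$, draw $k_1,\dots,k_D$ independently from $\pi_i$, and define

$$
g_{it}(x)=\bar z_t\Big\{K_r'\Big(D^{-1}\sum_{l=1}^D\langle a_{k_l},\bar z\rangle\Big)-\bar x_r\Big\},\qquad t\in V.\tag{7}
$$

Under the conditions of Section 5.1, $g_{it}/C_g\in\mathcal F_{D+2}$ for a constant $C_g$. Apply Steps 1–3 to this function and the $i$th observation, and multiply by $C_g$ to obtain $\widehat g_{it}$. With a step size $\eta$, update

$$
\pi_{i+1,k}\propto\pi_{ik}\exp(-\eta\langle a_k,\widehat g_i\rangle).
$$

Return $\widehat\theta_r=n^{-1}\sum_ib_i$.

**Step 5: Graph assembling.** Put $\{r,t\}$ in $\widehat E$ if both $|\widehat\theta_{rt}|$ and $|\widehat\theta_{tr}|$ exceed $\alpha/2$, with $\alpha$ as in (C2).

### 4.2. Remarks on the implementation

The weights $\gamma_m$ depend on $\psi$, $\tau$, $d$ and the tolerance. They do not depend on $p$, the law of $X$, or the particular events. In the homogeneous case, the events are therefore needed only through a simulator.

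The barrier in (5) rises as weight accumulates, so a heavily weighted path is discarded only after a correspondingly rare fluctuation. Divergence of $\sum_j\ell_j$ prevents the barrier from reaching infinity in finite time.

Multiplicative updates with corrected gradients were used in [9]. Sampling the vertices in (7) makes each gradient coordinate depend on boundedly many variables. Suppose that an event rewriting a given variable can be drawn and applied in time proportional to its order. Then each surrogate has bounded expected cost, provided that one trajectory per observation is reused in Step 2(a). The total expected cost is $O(np^2)$.

## 5. Theory

### 5.1. Regularity conditions

- **(C1)** The laws $\nu_r$ belong to a fixed finite family $\mathcal H$ of nondegenerate laws whose cumulant functions are finite on $\mathbb R$ and have bounded second derivatives.
- **(C2)** For all $r$, $\|\theta_r\|_1\le\lambda$. On every edge, $|\theta_{rt}|\ge\alpha>0$.
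- **(C3)** For all $r$, $\mathbb EX_r^4\le\kappa$ and $\operatorname{var}(\epsilon_r)\le\sigma^2$.
- **(C4)** On $[1,\infty)$, $\psi(m)/m$ is nonincreasing and $\psi(m)/\sqrt m$ is nondecreasing.

We take $\alpha\le\lambda$ and $\kappa\ge3$, and we assume that $\mathcal H$ contains the standard normal law and the uniform law on $\{-1,1\}$. Condition (C4) holds for $m^a$ with $1/2\le a\le1$, and for $m/\log^b(m+e^{2b+1})$ with $b\ge0$. It implies

$$
\psi(m+k)-\psi(m)\le\min\{\psi(k),\,k\psi(m)/m\},\qquad \sqrt2\,\psi(m)\le\psi(2m)\le2\psi(m).\tag{8}
$$

Put

$$
\ell_j=\psi(2^j)/2^j,\qquad J(u)=\min\{k\ge1:\ell_1+\dots+\ell_k\ge u\}.
$$

Unless stated otherwise, constants $c$ and $C$ depend only on the quantities in (C1)–(C4).

### 5.2. Theoretical results

The first result holds for every law of $X$.

**Theorem 5.1 (De-noising).** *Assume (4), (C4) and $\operatorname{var}(\epsilon_r)\le\sigma^2$ for all $r$. Suppose that either*

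*(a) the mechanism is homogeneous and $\sum_j\sqrt{\ell_j}=\infty$, or*

*(b) $\sum_j\ell_j=\infty$.*

*For every $d$ and $\delta\in(0,1)$, the corresponding version of Steps 1–3 can be tuned so that, for all $f\in\mathcal F_d$,*

$$
|\mathbb E(\widehat f\mid X)-f(X)|\le\delta,\qquad |\widehat f|\le B.
$$

*The tuning constants and $B$ depend only on $(\psi,\tau,\sigma,d,\delta)$. In case (b), one can take*

$$
B=C\exp\{\psi(2^{J(11\tau+C)})\},\qquad C=C(\psi,\sigma,d,\delta).\tag{9}
$$

**Theorem 5.2 (Sparsity recovery).** *Assume (C1)–(C4) and either case of Theorem 5.1. There are $d$ and $\delta$, depending only on the quantities in (C1)–(C3), such that the following holds with the corresponding $B$. If $\beta\in(0,1)$ and*

$$
n\ge CB^2\log(2p/\beta),
$$

*then the procedure, tuned as in Appendix D, satisfies $\max_{r\ne t}|\widehat\theta_{rt}-\theta_{rt}|<\alpha/2$ with probability at least $1-\beta$. On this event $\widehat E=E$ and all edge signs are correct.*

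To state the converse, let $n_{\rm var}(p,\tau)$ be the smallest $n$ with the following property. For every choice of base laws and every mechanism (3)–(4), some estimator recovers $E$ with probability at least $3/4$ whenever (C1)–(C3) hold. The estimator may know the mechanism and use unlimited computation. Define $n_{\rm hom}(p,\tau)$ in the same way for homogeneous mechanisms.

**Theorem 5.3 (Lower bounds).** *Assume (C4).*

*(a) There is $C=C(\psi)$ such that, if $k\ge1$, $\tau\ge C(1+\sum_{j=1}^{k-1}\ell_j)$ and $p\ge2^{k+2}$, then*

$$
n_{\rm var}(p,\tau)\ge\tfrac14\exp(2^{k+1})\log\lfloor p/2^k\rfloor .
$$

*(b) If $\sum_j\sqrt{\ell_j}<\infty$, there is $\tau_0=\tau_0(\psi)$ such that $n_{\rm hom}(p,\tau)\ge\frac14e^{p/16}$ for all $\tau\ge\tau_0$ and $p\ge5$.*

*Both bounds hold already for graphs with at most one edge and $\Sigma_\epsilon=0$.*

Together, these theorems give the main result.

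**Theorem 5.4 (Sharp criteria).** *Assume (C4), and let $p\to\infty$.*

*(a) If $\sum_j\sqrt{\ell_j}=\infty$, then $n_{\rm hom}(p,\tau)\asymp\log p$ for every $\tau$. Otherwise $n_{\rm hom}(p,\tau)\ge\frac14e^{p/16}$ for all sufficiently large fixed $\tau$.*

*(b) If $\sum_j\ell_j=\infty$, then $n_{\rm var}(p,\tau)\asymp\log p$ for every $\tau$. Otherwise $n_{\rm var}(p,\tau)\ge\frac14e^{p/4}$ for all sufficiently large fixed $\tau$.*

*(c) If $\sum_j\ell_j=\infty$, then for all large $\tau$ and all $p\ge p_0(\tau)$,*

$$
\exp\{2^{J(c\tau)}\}\le \frac{n_{\rm var}(p,\tau)}{\log p}\le\exp\{C\,2^{J(C\tau)}\}.
$$

*For linear $\psi$, both bounds have the form $\exp(e^{\Theta(\tau)})$, and the lower bound needs only events of order at most two.*

Thus SIMEX achieves logarithmic sample size at every error level on each homogeneous class where any method does.

**Remark 5.5.** Misclassification may also depend on the true continuous values. Suppose that $\epsilon$ is added after the events, and that the events rewrite only discrete variables. Suppose also that the laws of the rewritten values are uniformly Lipschitz, in total variation, in the continuous coordinates. Then case (b) of Theorems 5.1 and 5.2 holds with a possibly larger $B$ that is still independent of $p$. The proof is in Appendix C.3.

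## 6. Discussion

The results address three restrictions in [4]. The dimension may be exponential in $n$, the errors may depend on other variables and on each other, and no extrapolation function is assumed. They also show that time homogeneity has statistical value. For $\psi(m)\asymp m/\log^bm$ with $1<b\le2$ and large $\tau$, it separates logarithmic from exponential sample size.

The criteria concern the worst mechanism in a class, and a particular mechanism may be much easier. We prove that the weights $\gamma_m$ exist but give no closed form for them, and we have not optimized the dependence on $\alpha$. The time-varying lower bound uses only binary nodes. The homogeneous one uses Gaussian nodes as well, and we do not know whether the square-root criterion remains necessary for purely binary data.

## Appendix A: Technical lemmas

Write $e\sim S$ if $A_e\cap S\ne\emptyset$. The dependence process accepts each $e\sim S_s$ at rate $q_e(s)$. By induction, $F_s$ depends only on the coordinates in $S_s$, and $|F_s|\le1$. Consequently,

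$$
L_sF_s=\sum_{e\sim S_s}q_e(s)(Q_eF_s-F_s),\qquad \sum_{e\sim S_s}q_e(s)e^{\psi(|R_e|)}\le|S_s|.\tag{A.1}
$$

For fixed $p$, the processes below and their jump rates are bounded on bounded time intervals. Dynkin's formula and optional stopping therefore apply.

**Lemma A.1.** *Let $C_1=\sup_{k\ge1}ke^{-\psi(k)/2}$, which is finite by (C4), and let $a(s)=\frac12e^{-C_1s}$. Then*

$$
\exp\{\psi(|S_s|)-U_s\}\qquad\text{and}\qquad\exp\{a(s)\psi(|S_s|)\}
$$

*are supermartingales.*

*Proof.* Put $m=|S_s|$ and $\Delta_e=\psi(|S_s\cup R_e|)-\psi(m)$. The drift of the first process, divided by its value, is

$$
-m+\sum_{e\sim S_s}q_e(s)(e^{\Delta_e}-1).
$$

This is nonpositive by (8) and (A.1). For the second process, (8) and $a=a(s)\le1/2$ give

$$
e^{a\Delta_e}-1\le a\Delta_ee^{a\Delta_e}\le a\frac{\psi(m)}m|R_e|e^{\psi(|R_e|)/2}\le aC_1\frac{\psi(m)}me^{\psi(|R_e|)}.
$$

Its relative drift is thus at most $\{a'(s)+C_1a(s)\}\psi(m)=0$. □

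**Lemma A.2 (Universal weights).** *Assume $\sum_j\sqrt{\ell_j}=\infty$, and fix $\tau,a,C_0>0$. Let $\mathcal Q$ consist of the $C_0$-Lipschitz functions $\phi:[0,2\tau]\to[-1,1]$ such that, for every $N=2^j$, some entire function $\phi_N$ satisfies*

$$
|\phi_N(z)|\le e^{N(|z|-\operatorname{Re}z)}\ \text{ on }\mathbb C,\qquad|\phi-\phi_N|\le C_0e^{-2a\psi(N)}\ \text{ on }[0,2\tau].\tag{A.2}
$$

*For every $\delta_0>0$, there are $M$ and real numbers $\gamma_0,\dots,\gamma_M$ such that*

$$
\sup_{\phi\in\mathcal Q}\Big|\phi(0)-\sum_{m=0}^M\gamma_m\phi(\tau+m\tau/M)\Big|\le\delta_0 .
$$

*Proof.* **Step 1: Propagate smallness over a short interval.** The two-constants theorem [18, Section 4.3], applied to a slit disc, gives an absolute constant $\vartheta\in(0,1)$ with the following property. Let $G$ be entire, with $|G|\le H$ on $\{|y|\le2\}$ and $|G|\le\varepsilon$ on $[0,1]$, where $\varepsilon\le1\le H$. Then $|G|\le\varepsilon^\vartheta H$ on $[-1,0]$.

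Put $g(y)=\phi(y^2)$ for $|y|\le\sqrt{2\tau}$, and $g_N(y)=\phi_N(y^2)$. Since $|y^2|-\operatorname{Re}(y^2)=2(\operatorname{Im}y)^2$,

$$
|g_N(y)|\le\exp\{2N(\operatorname{Im}y)^2\}.
$$

Let $b_j=a\psi(2^j)$ and $h_j=c\sqrt{\ell_j}$. Choose $c>0$ so that $8c^2\le\vartheta a/4$ and $h_j\le(\sqrt2-1)\sqrt\tau$ for all $j$. Choose an integer $q$ with $2^{-q/2}\le\vartheta/2$. By (8), $b_{j-q}\le\vartheta b_j/2$.

Suppose that $|g|\le e^{-b_j}$ on $[y_0,\sqrt{2\tau}]$, where $0\le y_0\le\sqrt\tau$ and $j$ is large. Take $N=2^j$. Then $|g-g_N|\le e^{-b_j}$, so $|g_N|\le2e^{-b_j}$ on $[y_0,y_0+h_j]$. Also $|g_N|\le e^{\vartheta b_j/4}$ on the disc $|y-y_0|\le2h_j$. It follows that

$$
|g|\le2e^{-3\vartheta b_j/4}+e^{-b_j}\le e^{-\vartheta b_j/2}\le e^{-b_{j-q}}\quad\text{on }[y_0-h_j,\sqrt{2\tau}].\tag{A.3}
$$

**Step 2: Reach the origin.** Choose $j_1$ so that Step 1 holds for all $j\ge j_1$ and $e^{-b_{j_1}}\le\delta_0$. This choice does not depend on $\phi$. The sequence $h_j$ is nonincreasing and has a divergent sum. Hence $\sum_{i=1}^Ih_{j_1+iq}\ge\sqrt\tau$ for some $I$.

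Put $\varepsilon=\exp(-b_{j_1+Iq})$. Apply (A.3) with $j=j_1+Iq,\ j_1+(I-1)q,\dots$ until the interval contains $0$. This shows that $|\phi|\le\varepsilon$ on $[\tau,2\tau]$ implies $|\phi(0)|\le\delta_0$.

**Step 3: Pass to linear weights.** We use the duality of optimal recovery; see [8]. Take $M\ge2C_0\tau/\varepsilon$ and write $\phi_{[m]}=\phi(\tau+m\tau/M)$. If $\max_m|\phi_{[m]}|\le\varepsilon/2$, the Lipschitz bound and Step 2 give $\phi(0)\le\delta_0$. Otherwise $\phi(0)\le1\le(2/\varepsilon)\max_m|\phi_{[m]}|$. Therefore

$$
\sup_{\phi\in\mathcal Q}\ \min_{\|\gamma\|_1\le2/\varepsilon}\Big\{\phi(0)-\sum_m\gamma_m\phi_{[m]}\Big\}\le\delta_0.
$$

The vectors $(\phi(0),\phi_{[0]},\dots,\phi_{[M]})$ form a bounded, convex, symmetric set. The minimax theorem, applied to its closure, gives one $\gamma$ for all $\phi$. Symmetry gives the absolute value. □

The next lemma uses the deconvolution kernel of [21].

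**Lemma A.3.** *For every $d$, $\sigma$ and $\delta_1>0$, there is a real $\omega\in L^1(\mathbb R^d)$ with the following property. For any bounded Lipschitz $f$ depending on at most $d$ coordinates, and $\Gamma$ as in Step 1,*

$$
\sup_x\Big|\mathbb E\int f(x+\epsilon+\Gamma y)\omega(y)\,dy-f(x)\Big|\le\delta_1\operatorname{Lip}(f).
$$

*Proof.* Take a real Schwartz function $\varphi$ with integral one and compactly supported Fourier transform. Rescale it so that $\sigma\int\|y\|_2|\varphi(y)|\,dy\le\delta_1$. Define $\omega$ by multiplying the Fourier transform of $\varphi$ by $e^{\|\xi\|_2^2/2}$. Then $\omega$ is a real Schwartz function, and its convolution with the standard normal density is $\varphi$.

The expectation in the lemma therefore equals $\int f(x+\Gamma y)\varphi(y)\,dy$. The claim follows from $\|\Gamma y\|_\infty\le\sigma\|y\|_2$. □

**Lemma A.4.** *Under (C1)–(C3), there is $c_0>0$ such that, for $\|b\|_1\le\lambda$ and $t\ne r$,*

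$$
\mathcal L_r(b)-\mathcal L_r(\theta_r)\ge c_0(b_t-\theta_{rt})^2.
$$

*Proof.* Each law in $\mathcal H$ gives positive mass to two compact intervals at distance at least $2c_1$, for some common $c_1>0$. Any linear predictor whose coefficients have $\ell_1$ norm at most $\lambda$ has mean absolute value at most $m_0=\lambda\kappa^{1/4}$.

With probability at least $1/2$, the tilt in the conditional law of $X_t$ therefore lies in $[-2m_0,2m_0]$. In that case both intervals have conditional probability at least some $c_2>0$.

Put $\Delta=\langle b-\theta_r,Z\rangle$. Given the other variables, $\Delta$ is affine in $X_t$ with slope $b_t-\theta_{rt}$. Thus $|\Delta|\ge c_1|b_t-\theta_{rt}|$ throughout one of the two intervals. This inequality consequently has probability at least $c_2/2$.

Let $y_1=8m_0/c_2$. By Markov's inequality, both $\langle b,Z\rangle$ and $\langle\theta_r,Z\rangle$ lie in $[-y_1,y_1]$ except with probability $c_2/4$. Finally,

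$$
\mathcal L_r(b)-\mathcal L_r(\theta_r)=\mathbb E\{K_r(\langle b,Z\rangle)-K_r(\langle\theta_r,Z\rangle)-K_r'(\langle\theta_r,Z\rangle)\Delta\},
$$

and the integrand is nonnegative. Taylor's formula gives the result with $c_0=\frac18c_1^2c_2\min_{\mathcal H}\min_{|y|\le y_1}K''(y)>0$. □

## Appendix B: Proof of Theorem 3.1

The generator satisfies

$$
-L\chi_S=|S|\chi_S+\frac1{p-1}\sum_{r\in S}\sum_{t\ne r}\chi_{S\triangle\{t\}}.
$$

Thus $-L$ has nonnegative entries in the basis $\{\chi_S\}$. Consider the $(p-1)!$ paths from $\{1\}$ to $V$ that add one index at each step. Each has weight $(p-1)!/(p-1)^{p-1}$. The coefficient of $\chi_V$ in $e^{-L}x_1$ is therefore at least

$$
(p-1)!/(p-1)^{p-1}\ge e^{-p}.
$$

The diagonal entry of $e^{-2L}$ at $V$ is at least $e^{2p}$. Unbiasedness forces $g=e^{-3L}x_1$, so the coefficient of $\chi_V$ in $g$ is at least $e^p$. All events are bijections, so $X^*$ is uniform. Parseval's identity completes the proof. □

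## Appendix C: Proof of Theorem 5.1

Take $\delta_1=\delta/2$ in Lemma A.3, and put $\delta_0=\delta/(2\|\omega\|_1)$. Condition on $Y$ and on $W_0=x$. It suffices to show that $\widehat f/\|\omega\|_1$ is suitably bounded and has conditional mean within $\delta_0$ of $f_0(x)$. Averaging over $Y$ and $\epsilon$ then gives a total bias of at most $\delta$.

### C.1. Proof of Part (a)

Put $\phi(s)=P_sf_0(x)$. The conditional mean of $f_0\{W(\zeta)\}$ is $\phi(\tau+\zeta\tau)$. By Lemma A.2, we need only show that $\phi\in\mathcal Q$, with constants depending only on $(\psi,\tau,d)$.

We have $|\phi|\le1$ and $|\phi'|\le\|Lf_0\|_\infty\le2d$. By (A.1) and homogeneity, $\partial_s\mathbb EF_s=L\,\mathbb EF_s$. Hence $\phi(s)=\mathbb EF_s(x)$. Define

$$
\phi_N(s)=\mathbb E[F_s(x)1\{|S_s|\le N\}].
$$

Lemma A.1 and Markov's inequality give, for $s\le2\tau$,

$$
|\phi(s)-\phi_N(s)|\le e^{\psi(d)/2}\exp\{-\tfrac12e^{-2C_1\tau}\psi(N)\}.
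$$

The dependence process, killed when $|S_s|$ exceeds $N$, has total jump rate at most $N$. It can therefore be run as a discrete-time chain at the points of a Poisson process of rate $N$. Thus

$$
\phi_N(s)=e^{-Ns}\sum_{i\ge0}c_i\frac{(Ns)^i}{i!},\qquad|c_i|\le1.
$$

This series is entire and satisfies the first bound in (A.2). Part (a) follows with $B=\|\omega\|_1\|\gamma\|_1$. □

### C.2. Proof of Part (b)

**Step 1: An exact martingale.** Put $M_s=w_s(P_sF_s)(x)$. Between rings, its derivative is

$$
w_sP_s(2|S_s|F_s+L_sF_s)(x).
$$

Rings occur at total rate $|S_s|$, and each reverses the sign of $w_s$. By (A.1), their contribution to the drift is

$$
-w_sP_s\Big\{\sum_{e\sim S_s}q_e(s)(Q_eF_s-F_s)+2|S_s|F_s\Big\}(x),
$$

which cancels the derivative. Hence $M_s$ is a martingale. Optional stopping gives

$$
f_0(x)=\mathbb E[M_\tau1\{T>\tau\}]+\mathbb E[M_T1\{T\le\tau\}].
$$

The first term is the conditional mean of $\widehat f/\|\omega\|_1$.

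**Step 2: The bias.** Since $P_T$ is a Markov kernel, $|M_T|\le e^{2U_T}$. By (5),

$$
e^{2U_T}\le\delta_0e^{-\psi(d)}\exp\{\psi(|S_T|)-U_T\}.
$$

Optional stopping in Lemma A.1 now gives $\mathbb E[|M_T|1\{T\le\tau\}]\le\delta_0$.

**Step 3: The weight.** Write $v_s=\psi(d)+\log(1/\delta_0)+3U_s$. Choose $j_0$ with $\psi(2^{j_0})\ge v_0$, and put $k=J(11\tau+\ell_1+\dots+\ell_{j_0})$.

Before time $T$, the inequality $v_s\le\psi(2^j)$ implies $|S_s|\le2^j$, and hence $v_s'\le3\cdot2^j$. By (8), the time needed for $v$ to pass from $\psi(2^{j-1})$ to $\psi(2^j)$ is at least

$$
(1-2^{-1/2})\ell_j/3>\ell_j/11.
$$

Summing over $j_0<j\le k$ shows that $v_s\le\psi(2^k)$ and $|S_s|\le2^k$ whenever $s\le\tau$ and $s<T$. On $\{T>\tau\}$ we obtain $|w_\tau|\le\exp\{\psi(2^k)\}$, which proves (9). □

### C.3. Proof of Remark 5.5

Run the dependence process from $f$ itself, with $\delta_0=\delta/2$. On $\{T>\tau\}$, the function $F_\tau$ depends on at most $2^k$ coordinates. Each accepted event increases its Lipschitz constant by at most a fixed $c'$, so $\operatorname{Lip}(F_\tau)\le1+c'N_\tau$. Moreover,

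$$
\mathbb E[N_\tau1\{T>\tau\}]\le\mathbb EU_{T\wedge\tau}\le2^k\tau.
$$

Apply the Gaussian correction to $F_\tau$, using Lemma A.3 in dimension $2^k$. The additional bias is at most $\delta_1e^{\psi(2^k)}(1+c'2^k\tau)$. This is below $\delta/2$ for a choice of $\delta_1$ that does not depend on $p$. □

## Appendix D: Proof of Theorem 5.2

Fix $r$ and put $\varepsilon=c_0\alpha^2/(32\lambda)$. Let $\mathbb E_i$ denote expectation given everything used before the $i$th update.

**Step 1: Bound the bias of the gradient.** We have

$$
\partial_t\mathcal L_r(b)=\mathbb E[Z_t\{K_r'(\langle b,Z\rangle)-X_r\}].
$$

By (C3), clipping changes each coordinate by at most $\sqrt\kappa/\Lambda$ in $L^2$. The sampled average in (7), evaluated at $X$, differs from $\langle b_i,Z\rangle$ in $L^2$ by at most

$$
\lambda\sqrt\kappa/\Lambda+\lambda\kappa^{1/4}/\sqrt D.
$$

Since $K_r'$ is Lipschitz, the Cauchy–Schwarz inequality gives

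$$
|\mathbb E_ig_{it}(X)-\partial_t\mathcal L_r(b_i)|\le C(\Lambda^{-1}+D^{-1/2}).
$$

Choose $\Lambda$ and $D$ so that this is at most $\varepsilon/2$. Apply Theorem 5.1 with $d=D+2$ and $\delta=\min\{1/2,\varepsilon/(2C_g)\}$. With $G=C_gB$, we obtain

$$
\|\mathbb E_i\widehat g_i-\nabla\mathcal L_r(b_i)\|_\infty\le\varepsilon,\qquad\|\widehat g_i\|_\infty\le G.
$$

**Step 2: Bound the excess risk.** For $2p$ experts with losses in $[-\lambda G,\lambda G]$, exponential weights have regret at most $\log(2p)/\eta+n\eta\lambda^2G^2/2$ [3, Theorem 2.2]. Take $\eta=\{2\log(2p)/n\}^{1/2}/(\lambda G)$. Since $\theta_r$ is a convex combination of the $a_k$,

$$
\sum_i\langle\widehat g_i,b_i-\theta_r\rangle\le\lambda G\sqrt{2n\log(2p)}.
$$

The variables $\langle\mathbb E_i\widehat g_i-\widehat g_i,b_i-\theta_r\rangle$ are martingale differences bounded by $4\lambda G$. By convexity and Azuma's inequality, with probability at least $1-\beta/p$,

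$$
\mathcal L_r(\widehat\theta_r)-\mathcal L_r(\theta_r)\le\frac1n\sum_i\langle\nabla\mathcal L_r(b_i),b_i-\theta_r\rangle\le2\lambda\varepsilon+5\lambda G\sqrt{\frac{2\log(2p/\beta)}n}.
$$

For $n\ge CB^2\log(2p/\beta)$, this is less than $c_0\alpha^2/4$. Lemma A.4 and a union bound over $r$ complete the proof. □

## Appendix E: Proof of Theorem 5.3

### E.1. Proof of Part (a)

All nodes are binary, and all events are bijections. We describe laws by their densities relative to the uniform law. A bijection $\Phi$ sends a density $h$ to $h\circ\Phi^{-1}$.

**Step 1: Double a parity exactly.** Let $S$ and $S'$ be disjoint sets of size $m\ge1$, matched in pairs $(r,r')$. Put $a=\chi_S$ and $b=\chi_{S\cup S'}$. We construct a mechanism on $S\cup S'$, of duration at most $C\psi(m)/m$, that sends $a$ to $\rho b$ with $0<\rho\le1$. It uses two operations, each of which satisfies (4).

*Rotation.* For each pair, apply

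$$
(x_r,x_{r'})\mapsto(-x_r\chi_{S'}(x),-x_{r'})
$$

at rate $e^{-\psi(m+1)}$. Each event has order $m+1$ and acts on densities by $a\mapsto b$, $b\mapsto-a$. Run these events for time $1/(2m)$. They rotate the plane spanned by $a$ and $b$ through the angle $\varphi=\frac12e^{-\psi(m+1)}$, and multiply it by $e^{-\varphi}$.

*Damping.* For each pair, flip both variables at rate $e^{-\psi(2)}$. These events fix $b$ and negate $a$. Running them for time $e^{\psi(2)}\log(\cot\varphi)/m$ multiplies $a$ by $\tan^2\varphi$.

Rotate, damp, and rotate again. Apart from the factor $e^{-2\varphi}$, the coordinates in the basis $(a,b)$ evolve as

$$
(1,0)\mapsto(\cos\varphi,\sin\varphi)\mapsto\tan\varphi\,(\sin\varphi,\cos\varphi)\mapsto\tan\varphi\,(0,1).
$$

Since $\log\cot\varphi\le\log2+2\psi(m)$ and $\psi(m)\ge\psi(1)$, the duration is as claimed.

**Step 2: Hide an edge.** Form $H=\lfloor p/2^k\rfloor\ge4$ disjoint blocks of size $2^k$, and mark two nodes in each. In every block, start from the marked pair and apply Step 1 with $m=2,4,\dots,2^{k-1}$.

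Then flip each variable independently at rate $e^{-\psi(1)}$ for time $e^{\psi(1)}/2$. This multiplies the parity of a block by $\exp(-2^k)$. The total duration is at most $C(1+\sum_{j=1}^{k-1}\ell_j)$. Set all rates to zero for any remaining time.

Under hypothesis $h$, let the only nonzero parameter be an edge of weight $\alpha$ on the marked pair of block $h$. The clean density is $1+\tanh(\alpha)\chi_{\rm pair}$. The observed density is $1+\rho\chi_{\rm block}$, with $|\rho|\le\exp(-2^k)$.

Its Kullback–Leibler divergence from the uniform law is at most $\rho^2$. By Fano's inequality, the average success probability is at most $(n\rho^2+\log2)/\log H$. Success probability $3/4$ therefore requires

$$
n\ge\tfrac14\rho^{-2}\log H.\tag{E.1}
$$

This proves Part (a). □

### E.2. Proof of Part (b)

We first construct a linear system that forgets its initial vector in bounded time, and then realize it by error events. Let $k\ge1$ be the largest integer with $2^{k+1}+1\le p$. Then $2^k\ge p/4$.

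We use the Chernoff bound for a binomial or Poisson variable $\xi$ with mean $m$:

$$
\mathbb P(\xi\le x)\le e^{-(m-x)^2/(2m)}\le e^{-(\sqrt m-\sqrt x)^2/2},\qquad0\le x\le m.\tag{E.2}
$$

**Step 1: Choose the lengths.** Put $D_0=1$. For $j\ge1$, put $\varepsilon_j=4^{-j}e^{-\psi(2^j)}$, and let $D_j$ be the least integer such that

$$
\sqrt{D_j/2}\ge\sqrt{D_{j-1}}+\sqrt{8\log(1/\varepsilon_j)}.
$$

Then $D_j\ge2$, and (E.2) gives

$$
\mathbb P\{\operatorname{Bin}(D_j,1/2)<D_{j-1}\}\le\varepsilon_j^4.\tag{E.3}
$$

By (C4), $1+\log(1/\varepsilon_j)\le C\psi(2^j)$. Hence $t_j=D_j/2^j$ satisfies

$$
\sqrt{t_j}\le\sqrt{t_{j-1}}+C\sqrt{\ell_j}.
$$

Convergence of the series gives $1\le\bar t:=\sup_jt_j<\infty$.

**Step 2: Cancel each level with the next.** For $0\le j\le k$, let $\mathbb V_j$ have basis $b_{j,0},\dots,b_{j,D_j-1}$. Give $\bigoplus_j\mathbb V_j$ the $\ell_1$ norm, and set $b_{j,D_j}=0$. Define

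$$
A_0b_{j,i}=2^j(b_{j,i+1}-b_{j,i}).
$$

Let $A$ agree with $A_0$ on the basis, except that for $j\ge1$,

$$
Ab_{j,D_j-1}=A_0b_{j,D_j-1}+v_j,\qquad v_j\in\textstyle\bigoplus_{l<j}\mathbb V_l.
$$

Put $G_j=I+2^{-j}A$ and $y_j=b_{0,0}+\sum_{l=1}^j\varepsilon_lb_{l,0}$. Choose successively

$$
v_j=-2^j\varepsilon_j^{-1}G_j^{D_j}y_{j-1}.
$$

This is well defined, because the levels below $j$ span an invariant subspace on which $A$ depends only on $v_1,\dots,v_{j-1}$. We claim that

$$
G_j^{D_j}y_j=0,\qquad\sup_{i\ge0}\|G_j^iy_j\|\le1+\sum_{l=1}^j\varepsilon_l\le2.\tag{E.4}
$$

For $j=0$ this is immediate. For $j\ge1$, we have $G_j^ib_{j,0}=b_{j,i}$ when $i<D_j$, and $G_j^{D_j}b_{j,0}=2^{-j}v_j$. This proves the first assertion. Since $G_j=(I+G_{j-1})/2$,

$$
G_j^iy_{j-1}=\mathbb E\,G_{j-1}^{\operatorname{Bin}(i,1/2)}y_{j-1}.
$$

The second assertion follows by induction. The same identity and (E.3) give

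$$
\|v_j\|\le2^{j+1}\varepsilon_j^3\le\varepsilon_j^2.
$$

Finally, $e^{2\bar tA}=\mathbb E\,G_k^\xi$, where $\xi$ is Poisson with mean $2^{k+1}\bar t\ge2D_k$. By (E.2) and (E.4),

$$
\|e^{2\bar tA}y_k\|\le2\exp(-2^k/4)\le2e^{-p/16}.
$$

**Step 3: Move the initial vector to level zero.** Put $u=y_k-b_{0,0}$, and let $c(y)$ be the coefficient of $b_{0,0}$ in $y$. The map $\Xi y=y+c(y)u$ has inverse $y\mapsto y-c(y)u$, whose norm is at most $2$. For $A'=\Xi^{-1}A\Xi$, we obtain

$$
\|e^{2\bar tA'}b_{0,0}\|\le4e^{-p/16}.\tag{E.5}
$$

The operator $\Delta=A'-A_0$ vanishes on all basis vectors except

$$
\Delta b_{0,0}=u+A_0u,\qquad\Delta b_{j,D_j-1}=v_j-c(v_j)u\quad(j\ge1).
$$

Here we used $Au=A_0u$, which holds because $D_j\ge2$ for $j\ge1$.

Let $\Delta_{lj}$ be the block of $\Delta$ from $\mathbb V_j$ to $\mathbb V_l$. Put $\omega_0=e^{\psi(3)}$, and $\omega_j=e^{\psi(2^j)}$ for $j\ge1$. Then

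$$
\sum_{j,l}\|\Delta_{lj}\|\omega_j\omega_l\le\omega_0\sum_{l\ge1}2^{l+1}4^{-l}+\omega_0\sum_{j\ge1}(j+1)16^{-j}\le3\omega_0.\tag{E.6}
$$

The two sums bound the terms with $j=0$ and $j\ge1$, respectively.

**Step 4: Represent the basis by signed measures.** Let nodes $1$ and $2$ be binary, and let all other nodes be Gaussian. Choose disjoint sets $I_0=\{1,2,3\}$ and $I_1,\dots,I_k$, with $|I_j|=2^j$ for $j\ge1$. Any remaining nodes are independent and untouched.

On each $I_j$ we define mutually singular probability laws $\pi_j^\circ$ and $\pi_{j,i}^\pm$, for $0\le i<D_j$. We call $\pi_j^\circ$ the *blank* law.

For $j=0$, the blank law has $(x_1,x_2)$ uniform and $x_3=0$. Under $\pi_{0,0}^\pm$, the pair is uniform subject to $x_1x_2=\pm1$, and $x_3$ is an independent standard normal. Resampling $x_1$ uniformly preserves the blank law and annihilates $\pi_{0,0}^+-\pi_{0,0}^-$. This event serves as both the *advance* event and the *erase* event of level zero.

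For $j\ge1$, the blank law is standard normal. We use Shamir's theorem [20]: for $1\le h\le N$, a sign can be encoded into $N$ random shares in a finite set so that any $h$ shares determine it, while the joint law of any $h-1$ shares does not depend on it.

Take $N=2^jD_j$ and $h=N-D_j+1$. Give each coordinate of $I_j$ a list of $D_j$ shares, and code the possible lists by integers. The advance event at a coordinate deletes the last entry of its list. It does nothing if the value does not code a nonempty list.

Let $\pi_{j,i}^\pm$ be the law obtained by encoding the sign $\pm$ and advancing at $i$ independent uniform coordinates. For $i\le D_j$, exactly $i$ shares are deleted. If $i<D_j$, the state determines both $i$ and the sign. If $i=D_j$, the two laws coincide.

The erase event empties the list at the first coordinate, if there is one. It leaves at most $N-D_j$ shares, so it annihilates every $\pi_{j,i}^+-\pi_{j,i}^-$. Advance and erase events have order one. They preserve the blank law, since a normal variable is almost surely not an integer.

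Identify $b_{j,i}$ with the signed measure

$$
\tfrac12(\pi_{j,i}^+-\pi_{j,i}^-)\otimes\bigotimes_{l\ne j}\pi_l^\circ ,
$$

whose total variation norm is one. When every advance event has rate one, the generator acts on these measures as $A_0$.

**Step 5: Realize the perturbation.** For each nonzero block, put $\Phi=\Delta_{lj}/\|\Delta_{lj}\|$. Add the following event on $I_j\cup I_l$, with rate $\|\Delta_{lj}\|$.

Read the state of $I_j$, and then reset both sets to their blank laws. If the state that was read encodes index $i$ and sign $s$, select an index $i'$ with probability $|\Phi_{i'i}|$, and select none with the remaining probability. If $i'$ is selected, redraw $I_l$ from the law with index $i'$ and sign $s\operatorname{sign}(\Phi_{i'i})$.

This kernel acts as $\Phi$ on $\mathbb V_j$. It acts as zero on $\mathbb V_l$ if $l\ne j$, and as the identity on every other level. Together, these events contribute $\Delta$ to the generator, minus a multiple $\kappa_j$ of the identity on each $\mathbb V_j$. By (E.6), $0\le\kappa_j\le3\omega_0$.

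Add the erase event of level $j$ at rate $3\omega_0-\kappa_j$. The full generator now acts on $\bigoplus_j\mathbb V_j$ as $A'-3\omega_0I$.

By (8) and (E.6), the left side of (4) is at most

$$
C_*=e^{\psi(1)}(1+3\omega_0)+3\omega_0.
$$

Running this homogeneous process for time $2\bar t$ is therefore admissible, after rescaling the rates, for every $\tau\ge\tau_0:=2\bar tC_*$.

**Step 6: Compare two graphs.** Consider $\theta=0$ and the model whose only nonzero parameter is $\theta_{12}=\alpha$. Both satisfy (C1)–(C3), and their laws differ by $\tanh(\alpha)b_{0,0}$. By (E.5), the observed laws have total variation distance at most $2e^{-p/16}$.

Recovering both graphs with probability $3/4$ requires the laws of the two samples to be at distance at least $1/2$. Hence $n\ge\frac14e^{p/16}$. □

## Appendix F: Proof of Theorem 5.4

The upper bounds in (a) and (b) are Theorem 5.2. The argument for (E.1), with blocks of size two and no errors, gives the lower bound $\frac14\log\lfloor p/2\rfloor$ for both classes when $p\ge8$.

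The exponential bound in (a) is Theorem 5.3(b). For (b), take $\tau\ge C(1+\sum_{j\ge1}\ell_j)$ in Theorem 5.3(a), and choose $k$ with $p/8<2^k\le p/4$.

The upper bound in (c) follows from (9), Theorem 5.2 and $\psi(m)\le\psi(1)m$. For the lower bound, take $k=J(c\tau)$ with $c$ small. Then $\sum_{j=1}^{k-1}\ell_j<c\tau$, so Theorem 5.3(a) applies for large $\tau$. Its bound exceeds $\exp(2^k)\log p$ once $k\ge2$ and $p$ is large.

If $\psi$ is linear, then $\ell_j$ is constant and $J(u)\asymp u$ for large $u$. In this case, carry out each doubling in Appendix E.1 by running the construction for $m=1$ on all matched pairs simultaneously. The resulting kernel is a tensor product, so it sends $\chi_S$ to a multiple of $\chi_{S\cup S'}$ with coefficient in $(0,1]$. Each doubling takes constant time and uses only events of order two. □
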